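# Nearly Tight Bell-Number Bounds for Active Fault Isolation in Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Shu and Lin isolate faults with a supervisor that starts once a fault is detected and can both disable and enforce events. In this paper, we determine how far their synthesis can be improved. We keep their assumptions: the system is live, has no unobservable cycle, and suffers at most one type of fault in a run. Let $B(n,k)$ count the families of at most $k$ disjoint nonempty subsets of an $n$-element set. For systems with at most $n$ states and at most $k\ge2$ fault types, the worst-case isolation delay and supervisor size both equal $B(n,k)$ up to a factor $2^{O(n/\log n)}$. Given the state estimates at detection, so does the time that a deterministic random-access machine needs to decide solvability, up to a further polynomial in the input length. No complexity hypothesis is used. For fixed $k$, all three costs are $(k+1)^n$ up to polynomial factors. For unrestricted $k$, $B(n,k)$ is a Bell number, so no bound $2^{O(n)}$ is possible. The lower bounds hold even if control is confined to one event that is both controllable and forcible. That case is EXPTIME-complete, whereas either mechanism alone on one event gives a PSPACE-complete problem.

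## I. Introduction

Repairing a system usually requires knowing the type of its fault. In discrete event systems (DES), the ability to infer faults from observations is captured by diagnosability [2], which can be checked in polynomial time [3], [4]. When observation alone is insufficient, active diagnosis disables events in order to resolve the ambiguity [5].

Cao, Shu and Lin [1] add a second mechanism, the enforcement of events, and apply control only after a fault has been detected. They synthesize an isolation supervisor from a bipartite transition system. For $n$ states and $k$ fault types, this structure ranges over up to $2^{kn}$ state estimates, each paired with every subset of the controllable events. They give no lower bound on the running time, the supervisor, or the wait until the type is known. Enforcement under partial observation has since been studied for language specifications in [6].

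The closest bounds concern related problems. Haar et al. [7] show that active diagnosis of one fault type is EXPTIME-complete and requires diagnosers with $2^{\Theta(n)}$ states, and more if the delay must be minimal. Adaptive state identification in nondeterministic machines is also EXPTIME-complete [8]. For complete observable machines, the worst-case length of such an experiment is $2^n-n-1$ [9]. For preset experiments on subsets of a deterministic machine, it is $2^{n+o(n)}$ [10]. Explicit time lower bounds for opacity rest on the strong exponential time hypothesis [11], while the unconditional bounds for games and graph problems in [12], [13] lose a constant factor in the exponent.

In this paper, we show that the cost of isolation is governed by the ways of *grouping* the possible states by fault type. The names of the types are irrelevant after detection, which gives an upper bound. Conversely, a system can store one of $k+1$ values in almost every one of its states, and its uncontrollable events can compel the supervisor to compute with these values.

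Several tools come from earlier work. Letting an opponent challenge a claim about hidden information follows Reif [14], and our count of zeros is Berger's error check [15]. The simulation of random access by read-once memory and a routing network is due to Heath, Kolesnikov and Ostrovsky [16] and Heath [17], who use cyclic circuits. We prove a version for alternating machines [18] in any base and then diagonalize as in [19].

Relative to [1], [7]–[10], our contributions are the following.

1. We reduce the synthesis after detection to $B(n,k)$ objects and avoid enumerating sets of disabled events.
2. We prove the lower bound $(k+1)^{n-k-O(\log n)}$, for $2\le k\le n/2$, on the delay and size of every valid supervisor and on deterministic running time. It is $3^n/n^{O(1)}$ for two types and superexponential for many types.
3. We show that combining the two mechanisms on a single event raises the complexity from PSPACE-complete to EXPTIME-complete.

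Sections II and III fix the notation and the model, and Section IV states the problem. Sections V and VI prove the upper and lower bounds. Section VII applies them to systems with one actuator, and Section VIII concludes.

## II. Background

A DES is a deterministic automaton
$$G=(Q,\Sigma,\delta,q_0)$$
with a partial transition function $\delta$. An event $\sigma$ is *active* at $q$ if $\delta(q,\sigma)$ is defined. The sets of observable, unobservable, controllable, uncontrollable and forcible events are $\Sigma_o,\Sigma_{uo},\Sigma_c,\Sigma_{uc}$ and $\Sigma_{en}$. The *observation* of a string is its subsequence of observable events. We write $\log$ for $\log_2$.

Running time is measured on a deterministic random-access machine (RAM) with a fixed instruction set that includes arithmetic, indirect addressing and branching. Each instruction costs one step, accesses a bounded number of cells, and is computable in time polynomial in its operand length. An *algorithm* is a program whose numbers have length at most linear in the input length. A DES is given by its transition table and event sets.

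An alternating Turing machine accepts if it has a finite accepting computation tree. We use four known facts.

- Diagnosability is decidable in polynomial time [3], [4].
- The least model of a set of definite propositional Horn clauses is computable in linear time [20].
- Alternating polynomial space equals EXPTIME [18].
- Nondeterministic polynomial space equals PSPACE [21].

With $S(\cdot,\cdot)$ denoting the Stirling numbers of the second kind, the number of families of at most $k$ disjoint nonempty subsets of an $n$-element set is
$$B(n,k)=\sum_{j=0}^{\min(k,n)}S(n+1,j+1)\le(k+1)^n .$$
For $k\ge n$ this is the $(n+1)$st Bell number, which is $\big((1+o(1))\,n/(e\ln n)\big)^n$ [22].

## III. Faults, Alarms and Isolation Supervisors

This section recalls the model of [1]. The fault events are unobservable and are divided into $k$ types. All systems satisfy three assumptions.

- **A1.** Every state has an active event.
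- **A2.** No cycle consists of unobservable events.
- **A3.** No generated string contains faults of two types.

A string has label $F_i$ if it contains a fault of type $i$, and label $N$ if it contains no fault. Consider the possible strings that have a given observation and are empty or end with an observable event. Their pairs (state reached, label) form the *state estimate*.

The *alarm* is raised when the estimate first contains no label $N$. Let $Y_0$ be the set of estimates at which this happens. The system is *diagnosable* if the alarm follows every fault within a bounded number of events.

The system runs freely until the alarm. At the alarm, and after each later observable event, the supervisor issues a decision
$$\langle\gamma_e,\gamma_d\rangle\in(\Sigma_{en}\cup\{\sim\})\times2^{\Sigma_c},$$
which may depend on the whole observation. If $\gamma_e\ne{\sim}$, then $\gamma_e$ occurs immediately. All other events, up to and including the next observable one, must lie outside $\gamma_d$.

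**Definition 1.** A supervisor is *valid* if it satisfies the following conditions.

1. *Feasibility:* every enforced event is active at all states of the current estimate.
2. *Liveness:* every string of the controlled system can be extended.
3. *Isolatability:* within a bounded number of events after a fault of type $i$, the estimate contains only the label $F_i$.

A system is *solvable* if it has a valid supervisor.

**Definition 2.** The *delay* of a supervisor is the least $D$ such that every estimate reached $D$ or more observable events after the alarm has a single label. Its *size* is the least number of states of an automaton that reads the observable events after the alarm and whose state determines the decision. The starting state may depend on the observation up to the alarm.

A solvable system is diagnosable, because no control precedes the alarm. By A2, a feasible and live supervisor of a diagnosable system is valid exactly when its delay is finite.

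## IV. Problem Statement

**Cost of active fault isolation.** Among systems with at most $n$ states and at most $k$ fault types, determine the worst case of

1. the least delay of a valid supervisor, when one exists;
2. the least size of a valid supervisor, when one exists;
3. the time needed to decide solvability.

A small example shows why the set of possible states is not enough information.

**Example 1.** Let $b,c$ be observable events that are neither controllable nor forcible. Let the only transitions at states $1,2,3$ be $\delta(1,b)=\delta(2,b)=2$ and $\delta(3,c)=3$. From the estimate $\{(1,F_1),(2,F_1),(3,F_2)\}$, the next event reveals the type. From $\{(1,F_1),(2,F_2),(3,F_2)\}$, event $b$ makes the ambiguity permanent. Thus $b$ tests whether states $1$ and $2$ carry the same label.

## V. Patterns and Upper Bounds

A set of labeled states has a *clash* if it contains one state with two different fault labels.

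**Lemma 1.** Under a valid supervisor, no estimate before or after the alarm has a clash.

*Proof.* A clash comes from two strings of different fault types that have the same observation, end with an observable event, and reach the same state. They have the same continuations in the controlled system. These continuations are arbitrarily long by liveness, and none reveals the type. ∎

A *pattern* is a family of at most $k$ disjoint nonempty subsets of $Q$, called blocks. A clash-free set of states with fault labels determines a pattern by grouping the states of equal label.

Write $\pi'\preceq\pi$ if $\pi'$ results from $\pi$ by deleting states and dropping empty blocks. Let $\pi\cdot\sigma$ consist of the nonempty sets $\delta(E,\sigma)$, $E\in\pi$. It is undefined if the images of two blocks intersect. If $\pi'\preceq\pi$ and $\pi\cdot\sigma$ is defined, then $\pi'\cdot\sigma\preceq\pi\cdot\sigma$.

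The next definition replaces the good states of [1]. Its set $V$ describes situations in which nothing has to be enforced before the next observation.

**Definition 3.** For a pattern $\mu$, put
$$\Lambda(\mu)=\{\sigma\in\Sigma_{uo}:(\forall E\in\mu)\ \delta(E,\sigma)\subseteq E\}\cup\{\sigma\in\Sigma_o:\mu\cdot\sigma\in W\}.$$
Here $W$ and $V$ are the least sets of patterns closed under the following rules.

1. Every pattern with at most one block is in $W$.
2. If $\Lambda(\mu)$ contains $\Sigma_{uc}$ and an active event of each state of $\mu$, then $\mu\in V$.
3. If $\mu\in V$, then $\mu\in W$, and deleting one state from $\mu$ gives a member of $V$.
4. Let $\sigma\in\Sigma_{en}$ be active at every state of $\pi$. Then $\pi\in W$ if $\sigma\in\Sigma_o$ and $\pi\cdot\sigma\in W$, or if $\sigma\in\Sigma_{uo}$ and $\pi\cdot\sigma\in V$.

**Theorem 1.** Let $G$ have $n$ states and $k\ge2$ fault types.

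1. $G$ is solvable if and only if it is diagnosable and every estimate in $Y_0$ is clash-free with its pattern in $W$.
2. If $G$ is solvable, some valid supervisor has delay and size at most $B(n,k)$.
3. Given $Y_0$, solvability can be decided, and this supervisor built, in time $(B(n,k)+|Y_0|)\,\mathrm{poly}(n,|\Sigma|)$.
4. If no state is reachable both with and without a fault, time $(k+1)^n\,\mathrm{poly}(n,|\Sigma|)$ suffices even when $Y_0$ is not given.

*Proof.* Suppose first that a valid supervisor exists, with delay $D$. Diagnosability and the absence of clashes were shown above. We prove that the pattern $\pi$ of every estimate $y$ reached from the alarm onward is in $W$. We use downward induction on the number of observable events since the alarm. From $D$ onward, rule 1 applies.

Let the decision be $\langle\gamma_e,\gamma_d\rangle$. If $\gamma_e$ is observable, rule 4 applies. Otherwise let $y'=y$ when $\gamma_e={\sim}$, and let $y'$ be the image of $y$ under $\gamma_e$ when $\gamma_e\in\Sigma_{uo}$. Let $U$ be the closure of $y'$ under $\Sigma_{uo}-\gamma_d$. Labels do not change, by A3.

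By liveness, every state of $U$ has an active event outside $\gamma_d$. By A2, a clash in $U$ could therefore be continued into the next estimate. Hence $U$ is clash-free and has a pattern $\mu$.

Every enabled unobservable event maps each block of $\mu$ into itself. For an enabled observable $\sigma$, the pattern $\mu\cdot\sigma$ is empty or belongs to a next estimate, so it is in $W$. Thus $\Sigma-\gamma_d\subseteq\Lambda(\mu)$, and $\mu\in V$. Rule 3 puts the pattern of $y'$ in $V$. Rule 3 or 4 then gives $\pi\in W$.

Conversely, generate $W$ and $V$ one element at a time. Our supervisor stores a pattern $\pi\in W$, initially that of the alarm estimate. Its invariant is that the true estimate is clash-free and has a pattern $\preceq\pi$. Once $\pi$ has at most one block, it issues $\langle\sim,\emptyset\rangle$ forever. Before that, it follows the rule that put $\pi$ in $W$.

- If that rule enforces an observable $\sigma$, the supervisor enforces $\sigma$ and stores $\pi\cdot\sigma$.
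- Otherwise some $\mu$ entered $V$ by rule 2 and satisfies $\pi\preceq\mu$, or $\pi\cdot\sigma\preceq\mu$ for the unobservable $\sigma$ of rule 4. The supervisor enforces nothing, or $\sigma$, respectively. It disables $\Sigma-\Lambda(\mu)$, evaluated when $\mu$ entered $V$. On observing $\sigma'$, it stores $\mu\cdot\sigma'$.

These decisions are feasible. In the second case, enabled unobservable events stay within the blocks of $\mu$, where every state has an enabled event. So liveness and the invariant hold. Each newly stored pattern entered $W$ earlier than the preceding one. This proves statements 1 and 2.

For statement 3, use one variable for each membership in $W$ or $V$, and one for each assertion that a state of $\mu$ has an active event in $\Lambda(\mu)$. The rules become Horn clauses of total size $B(n,k)\,\mathrm{poly}(n,|\Sigma|)$.

For statement 4, explore the estimates up to the alarm. At the first clash, answer "unsolvable", which is correct by Lemma 1. Under the stated condition there are at most $(k+1)^n$ clash-free estimates. ∎

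*Remark.* The deadlock tests (6.3) and (6.4) of [1] demand an enabled *observable* event at every state. This is stronger than the definition of liveness in [1], which we follow. The two readings agree on all systems constructed below.

## VI. Lower Bounds

Call a system *simple* if it has the following properties:

- it is diagnosable and $|Y_0|\le4$;
- it has five observable events, and $\Sigma_c=\Sigma_{en}=\{a\}$ for one of them;
- no state is reachable both with and without a fault.

All lower bounds in this section hold for simple systems.

### A. From queue machines to discrete event systems

**Definition 4.** A *queue machine* $R$ has finitely many states, including distinct states $p_0$ and $p_{acc}$, and $J$ rules numbered modulo $J$. A rule of state $p$ is a tuple
$$\rho=(p,\theta,\lambda,p',p''),\qquad\theta:\{1,\dots,5\}\to\{1,\dots,5\},\quad\lambda:\{1,\dots,5\}\to\{0,\dots,5\}.$$

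A configuration is $X=(p,w_1,\dots,w_5)$, where $w_j\in\{0,\dots,k\}^{m_j}$ and $m_j\ge1$. Let $x_j$ be the first symbol of $w_j$, and put $x_0=0$.

A rule of $p$ is *applicable* unless some $x_i,x_j$ with $\theta(i)=\theta(j)$ are nonzero and different. The rule removes the first symbol of every $w_j$ and appends $x_{\lambda(j)}$. This gives two successors $X',X''$, with states $p',p''$.

The *accepted* configurations form the least set that contains every configuration with state $p_{acc}$, and every configuration with an applicable rule whose two successors are accepted.

We impose three conventions.

- State $p_0$ has exactly one rule, numbered $0$.
- State $p_{acc}$ has exactly one rule, with $\theta$ injective, $\lambda\equiv0$ and $p'=p''=p_{acc}$.
- Initially $w_4=1$ and $w_5=2$. Every rule of a state other than $p_{acc}$ has $\lambda(4)=4$ and $\lambda(5)=5$.

A queue machine only copies and compares symbols, so its description is independent of $k$ and of the queue lengths.

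Let $X_0$ be an initial configuration, with state $p_0$, in which all symbols $1,\dots,k$ occur. We construct a system $G(R,X_0)$ with $\Sigma_o=\{a,b,c,d,o\}$ and $\Sigma_c=\Sigma_{en}=\{a\}$. Its unobservable events are $u$ and the faults. Its faulty part has four kinds of states.

1. *Control states* $(p,\rho)$. Event $a$ leads to $(p,\rho+1)$. If $\rho$ is a rule of $p$, then $b$ leads to $(p',0)$ and $c$ to $(p'',0)$.

2. *Head states* $h(j,\rho,l)$, for $1\le j,l\le5$. With $\theta,\lambda$ taken from $\rho$, their transitions are
$$\begin{aligned}
h(j,\rho,1)&\xrightarrow{a}h(j,\rho+1,1),\\
h(j,\rho,l)&\xrightarrow{u}h(j,\rho,l+1)&&\text{if }l<5,\\
h(j,\rho,l)&\xrightarrow{b,\,c}[l,m_l]&&\text{if }\lambda(l)=j,\\
h(j,\rho,l)&\xrightarrow{d}z_{\theta(j)}.
\end{aligned}$$

3. *Cells* $[j,i]$, for $2\le i\le m_j$. Event $a$ is a self-loop, and $b,c$ lead to $[j,i-1]$. The symbol $[j,1]$ stands for $h(j,0,1)$.

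4. *Test states* $z_1,\dots,z_5$. Event $b$ leads from $z_i$ to $z_{i-1}$ for $i\ge2$, and $c$ is a self-loop at $z_1$.

We encode a configuration $X$ and a selected rule $\rho$ by
$$\begin{aligned}
y(X,\rho)={}&\{((p,\rho),F_1)\}\cup\{(h(j,\rho,1),F_{x_j}):x_j\ne0\}\\
&\cup\{([j,i],F_v):i\ge2,\ w_j[i]=v\ne0\}.
\end{aligned}$$

Finally, the initial state $q_0$ has a self-loop $o$. For each $(q,F_i)\in y(X_0,0)$, a separate fault event of type $i$ leads from $q_0$ to $q$.

The system satisfies A1–A3. The alarm is raised by the first observable event after the fault, because that event differs from $o$. Hence the system is simple. For fixed $R$, it has $m_1+\dots+m_5+O(1)$ states.

**Lemma 2.** $G(R,X_0)$ is solvable if and only if $X_0$ is accepted. Moreover, suppose that every path of applicable rules from $X_0$ to $p_{acc}$ has at least $L$ steps. Then every valid supervisor has delay at least $L$ and size $\Omega(L)$, with a constant depending only on $R$.

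*Proof.* The transitions give the following facts at the estimate $y(X,\rho)$.

- (E1) Enforcing $a$ is feasible. If $a$ is enforced or is not disabled, it can be observed, and it produces $y(X,\rho+1)$.
- (E2) The decision $\langle\sim,\{a\}\rangle$ causes no deadlock exactly when $\rho$ is a rule of $p$.
- (E3) Let $\rho$ be a rule of $p$, and let nothing be enforced. Then $b$ and $c$ produce $y(X',0)$ and $y(X'',0)$. Event $d$ produces $\{(z_{\theta(j)},F_{x_j}):x_j\ne0\}$ if this set is nonempty. This set has a clash exactly when $\rho$ is not applicable.

A clash-free estimate of test states shrinks to one pair within five events. The set $Y_0$ consists of the estimates that $y(X_0,0)$ produces without control.

Suppose $X_0$ is accepted. Rule $0$ is then applicable and has accepted successors. So each alarm estimate encodes an accepted configuration or is a clash-free estimate of test states.

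At $y(X,\rho)$, the supervisor enforces $a$ until the selected rule is one that first put $X$ in the accepted set. It then disables $a$. After boundedly many steps, either $d$ occurs without a clash or $p_{acc}$ is reached. In the first case the supervisor issues $\langle\sim,\emptyset\rangle$ from then on. In the second it repeats the rule of $p_{acc}$, which empties the queues and leaves only the control state. This supervisor is valid.

Conversely, fix a valid supervisor. We show by downward induction on the time since the alarm that $X$ is accepted whenever $y(X,\rho)$ is reached. This is immediate if $p=p_{acc}$. Otherwise queues 4 and 5 supply two labels, so the time is less than the delay.

If (E1) applies, use the induction hypothesis for $y(X,\rho+1)$. If not, the decision is $\langle\sim,\{a\}\rangle$. Then $\rho$ is a rule of $p$ by (E2), and it is applicable by (E3) and Lemma 1. Both successors are accepted by induction, so $X$ is accepted. Since $y(X_0,1)\in Y_0$, the configuration $X_0$ is accepted.

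For the last assertion, consider the run that shows $a$ whenever possible and $b$ otherwise. It follows applicable rules and must reach $p_{acc}$ before the type is known. The delay is therefore at least $L$. Along this run, the pair (supervisor state, control state) determines the next such pair. No pair can repeat before $p_{acc}$ is reached, and the number of control states depends only on $R$. ∎

### B. Using all $k+1$ values of a cell

The symbol $0$ passes every comparison, so a supervisor can treat an empty cell as occupied. We now remove this freedom at logarithmic cost.

**Definition 5.** A *register machine* is an alternating Turing machine with a work tape of $\ell$ cells and a register of $m$ digits from $\{0,\dots,k\}$, initially zero. It can read or overwrite any digit, with the address and value written in binary on the work tape. The input, which includes $k$ and $m$, is initially on the work tape.

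**Lemma 3.** For every register machine $\mathcal M$ there is a queue machine $R$ with the following property. Given $k\ge2$, $m\ge1$, $\ell\ge\log(m+k)$ and an input, one can compute in time $\mathrm{poly}(m,k,\ell)$ an initial configuration $X_0$, containing all symbols $1,\dots,k$, such that

1. its total queue length is $m+k+O(\ell)$;
2. it is accepted if and only if $\mathcal M$ accepts;
3. every path of applicable rules from $X_0$ to $p_{acc}$ is at least as long as some accepting path of $\mathcal M$.

*Proof.* *Work tape.* Queue 2 holds a tape of $O(\ell)$ cells, with end marks and auxiliary tracks, in a fixed-length code over $\{1,2\}$. Thus $m_2=O(\ell)$. The code begins with a fixed symbol, which the only rule of $p_0$ passes on.

The machine $R$ guesses each coded cell and compares its symbols with queues 4 and 5. It writes the new cell by copying from these queues. Since queue 2 contains no $0$, wrong guesses get stuck.

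Hence $R$ can sweep repeatedly over the tape. Call one sweep, of $m_2$ steps, a *round*. A Turing machine step takes $O(1)$ rounds; for a left move, $R$ guesses and then verifies which cell precedes the head. Existential choices become choices of rules, and binary universal choices use $p'$ and $p''$.

*Array.* Let $m_1$ be the least integer above $m+k$ with $m_1\equiv1\pmod{m_2}$. View queue 1 as a circular array whose head advances one cell per step. Since $\gcd(m_1,m_2)=1$, the first steps of $m_1$ consecutive rounds visit every cell once. Number the cells in this order.

One track holds the round number modulo $m_1$. A single sweep can increment it and compare it with $m_1$ and with a given address. So $R$ can wait for any specified cell.

Queue 3 has length one. When the specified cell arrives, $R$ can copy it to queue 3, overwrite it from queue 3, or compare it with queue 3. In all other steps, queues 1 and 3 are not tested, and $\lambda(1)=1$, $\lambda(3)=3$. Consequently $R$ can copy any array cell to any other. It can also compare two cells, and the comparison passes exactly when they are equal or one is $0$.

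*Register.* We reserve $k+1$ array cells as references holding $0,1,\dots,k$, and $m$ cells for the register. To read a digit, $R$ guesses its value $v$.

- If $v\ne0$, it compares the digit with reference $v$ and then copies that reference into the digit.
- If $v=0$, it compares the digit with references $1$ and $2$.

The true value always passes. A false value passes only if the digit was $0$ and $v\ne0$. Call this a *misread*; it destroys one zero. To write a digit, $R$ first reads it and then copies the appropriate reference into it.

A counter $\nu$ on the work tape starts at $m$. At each write, it changes by the change in the number of zeros that the values read and written indicate. The machine gets stuck if $\nu$ leaves $[0,m]$. After each access,
$$\text{number of zeros in the register}=\nu-\text{number of misreads so far}.$$

When $\mathcal M$ accepts, $R$ reads every digit once more. It enters $p_{acc}$ only if exactly $\nu$ digits are read as $0$. A digit read as $0$ really is $0$, so this is possible only if no earlier misread occurred.

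Every accepting path or tree of $R$ therefore simulates one of $\mathcal M$. Conversely, correct guesses turn an accepting tree of $\mathcal M$ into one of $R$. Finally, $m_1\le m+k+m_2$, which gives the length bound. ∎

**Theorem 2.** There is a constant $C$ such that the following holds for all sufficiently large $n$ and all $2\le k\le n/2$. Some solvable simple system has at most $n$ states and $k$ fault types, and each of its valid supervisors has delay and size at least
$$(k+1)^{\,n-k-C\log n}.$$

*Proof.* Let $\mathcal M$ count through all $(k+1)^m$ register contents and then accept. It needs $\ell=O(\log n)$. Lemmas 3 and 2 give a solvable simple system with $m+k+O(\log n)$ states, for which delay and size are $\Omega((k+1)^m)$. Take $m=n-k-\lceil C_1\log n\rceil$, with $C_1$ large enough that there are at most $n$ states. ∎

### C. Running time

Put $K=k+1$. The next lemma simulates almost $K^m$ RAM steps with $m$ register digits. Steps 1 and 2 of its proof adapt [16], [17].

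**Lemma 4.** There is a register machine $\mathcal M$ with the following property. Its input is $(n,k,m,\mathcal P)$, where $n$ is sufficiently large, $2\le k\le n$, $3\le m\le n$, and $\mathcal P$ is a RAM program of at most $\log n$ bits. It uses $m$ digits and $O(\log n)$ work cells.

Suppose that $\mathcal P$, run on the same input, halts within $K^{m-2}/n^4$ steps and uses numbers of at most $n^3$ bits. Then $\mathcal M$ accepts if and only if $\mathcal P$ answers "no".

*Proof.* Put $s=m-1$ and $T=K^{s-1}$. Throughout, "polynomial" means polynomial in $n$.

*Step 1: Read-once memory.* We describe the run by snapshots $I_0,\dots,I_T$ of polynomial length. Snapshot $I_t$ contains the input and $t$. For $t<T$ it determines a *request* $\alpha_t$ with $0\le\alpha_t<K^s$. We arrange that

- the requests are pairwise distinct;
- $I_{t+1}$ is computable in polynomial time from $I_t$ and, if $\alpha_t\le t$, from $I_{\alpha_t}$.

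Represent the memory by a binary tree of depth $n^3$. Its leaves hold the cell contents, and missing subtrees stand for zeros. Each node is stored in its own snapshot and is referred to by the index of that snapshot. The current snapshot also holds the root index, the processor state and a buffer for one path.

To access a cell, request the existing nodes on its path, one per step, and keep them in the buffer. Then store new copies of the whole path, one per step, from the leaf upward. Requested nodes thereby leave the tree, so no index is requested twice. In a step that fetches nothing, put $\alpha_t=T+t$.

An instruction takes $O(n^3)$ snapshots. If the program halts or a number becomes too long, the remaining steps are idle. Under the hypothesis of the lemma, a fixed bit of $I_T$ tells whether the answer is "no".

*Step 2: Routing.* Write each request with $s$ digits in base $K$. For $0\le j\le s$, let $r_j(t)$ count the times $\tau<t$ for which $\alpha_\tau$ and $\alpha_t$ share their first $j$ digits. Since the requests are distinct,
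$$r_0(t)=t,\qquad r_j(t)<K^{s-j},\qquad r_s(t)=0 .$$

A *stage* is a pair $g=(j,i)$ with $0\le j<s$ and $0\le i\le s-j$. Order the stages lexicographically. Write both $r_j(t)$ and $r_{j+1}(t)$ with $s-j$ digits. Define the $m$-digit number $\xi_g(t)$ by concatenating

- the first $j+1$ digits of $\alpha_t$,
- the first $s-j-i$ digits of $r_j(t)$,
- the last $i$ digits of $r_{j+1}(t)$.

These numbers have three properties.

(R1) *For each $g$, the map $t\mapsto\xi_g(t)$ is injective.* If $\tau<t$ agree in the first two parts, then
$$0<r_{j+1}(t)-r_{j+1}(\tau)\le r_j(t)-r_j(\tau)<K^i,$$
so they differ in the third.

(R2) *For fixed $t$, consecutive stages differ in at most one digit.* This is clear for equal $j$. From $(j,s-j)$ to $(j+1,0)$, the leading zero of $r_{j+1}(t)$ is replaced by digit $j+2$ of $\alpha_t$.

(R3) *At the first stage, the number is the first digit of $\alpha_t$ followed by $t$. At the last stage, it is $K\alpha_t$.* This follows from $r_0(t)=t$ and $r_s(t)=0$.

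To compute the counts, let $\mathbf v_j(t)$ be the vector with $K$ entries that classifies the $r_j(t)$ earlier requests by their digit $j+1$. One of its entries is $r_{j+1}(t)$. The vector is zero if $r_j(t)=0$.

Otherwise there is a unique time $t^-<t$ with the same first $j$ request digits and $r_j(t^-)=r_j(t)-1$. Then $\mathbf v_j(t)$ results from $\mathbf v_j(t^-)$ by incrementing the entry given by digit $j+1$ of $\alpha_{t^-}$.

*Step 3: Records.* We use three kinds of records, padded to a common polynomial length. Each includes its *tag* and *position*, which together form its *location*.

| Record | Tag | Position | Further contents |
|---|---|---|---|
| $\mathrm{Snap}(t)$ | Snap | $t$ | $I_t$ |
| $\mathrm{Out}(g,t)$, $g=(j,i)$ | $(\mathrm{Out},g)$ | $\xi_g(t)$ | $I_t,\ \mathbf v_0(t),\dots,\mathbf v_j(t)$ |
| $\mathrm{Ret}(g,t)$ | $(\mathrm{Ret},g)$ | $\xi_g(t)$ | $I_t,\ I_{t+1},\ \mathbf v_0(t),\dots,\mathbf v_{s-1}(t)$ |

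By (R1), distinct records have distinct locations.

For $t=0,\dots,T-1$, list $\mathrm{Snap}(t)$, then the records $\mathrm{Out}(g,t)$ with $g$ increasing, and then the records $\mathrm{Ret}(g,t)$ with $g$ decreasing. End the list with $\mathrm{Snap}(T)$.

Each record after the first is computable from its predecessor and at most one earlier *helper*. A helper is needed in two cases.

- $\mathrm{Out}((j,0),t)$ uses $\mathrm{Out}((j,0),t^-)$ if $r_j(t)>0$.
- The first Ret record of time $t$ uses $\mathrm{Snap}(\alpha_t)$ if $\alpha_t\le t$.

In all other cases, take the predecessor itself as helper. Given the predecessor, the correct helper is recognizable from its contents. Hence there is a polynomial-time function $\Phi$ that, given two records of the list, returns the successor of the first if the second is the correct helper, and fails otherwise.

The positions of the predecessor and helper each result from the position of the new record by at most two *moves*. A move subtracts $1$, overwrites one digit, or divides by $K$. For the predecessor and for $\mathrm{Snap}(\alpha_t)$, this follows from (R2) and (R3). For the helper at time $t^-$, subtract $1$ and overwrite digit $j+1$. A move has an $O(\log n)$-bit description and can be performed in place on the register.

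*Step 4: Verification.* A *claim* says that a given location is occupied by a record of the list, and that a given bit of this record has a given value. The machine $\mathcal M$ keeps the position in its register and the rest of the claim on its work tape. It starts with the claim that $\mathrm{Snap}(T)$ reports the answer "no".

To verify a claim, $\mathcal M$ guesses the tags of a predecessor and a helper, and the moves leading to their positions. It then checks universally that

- (a) both locations are occupied, by guessing a bit of each record and verifying that claim;
- (b) $\Phi$, applied to these two records, returns a record with the claimed location and bit.

Condition (b) is decided by a polynomial-time one-tape Turing machine whose input consists of the two records and the current claim. The machine $\mathcal M$ checks its computation table as in [18]. To verify an entry, it guesses the three relevant entries of the preceding row, checks the transition, and universally selects one of them. This needs $O(\log n)$ work cells.

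Each branch ends at one entry of the initial row. If that entry is a bit of one of the two records, $\mathcal M$ performs the corresponding moves, discards the old claim, and verifies the new one. Any other entry is checked directly from the register and work tape. No stack is needed.

Alternatively, $\mathcal M$ may guess that the claim concerns $\mathrm{Snap}(0)$. It checks this polynomial-time condition by the same table method, without further claims.

Every true claim is accepted, by induction along the list. Conversely, consider a finite accepting tree for a claim. By induction on its height, all claims invoked within it are true. By (a), the two locations are then occupied, each by a unique record. The initial table entries used in (b) are correct, and so are all entries derived from them. Hence the claim is true. ∎

**Theorem 3.** There is a constant $C$, depending only on the instruction set, such that the following holds for every algorithm $\mathcal A$. For all sufficiently large $n$ and all $2\le k\le n/2$, there is a simple system with at most $n$ states and $k$ fault types whose solvability $\mathcal A$ does not correctly decide within
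$$(k+1)^{\,n-k-C\log n}$$
steps. This remains true if $Y_0$ is supplied with the system.

*Proof.* Lemmas 4, 3 and 2 turn a tuple $(n,k,m,\mathcal P)$, in time $\mathrm{poly}(n)$, into a simple system with $m+k+O(\log n)$ states. Its set $Y_0$ is computable within the same time. As in Theorem 2, take $m=n-k-\lceil C_1\log n\rceil$, where $C_1$ does not depend on $\mathcal P$.

Let $\mathcal P$ be the program that builds the system belonging to its input tuple and then runs $\mathcal A$ on it. For large $n$, this fixed program has at most $\log n$ bits. Let $G$ be the system belonging to $(n,k,m,\mathcal P)$.

The description of $G$ has $O(n^2\log n)$ bits, so all numbers used have at most $n^3$ bits. Since $m\ge n/3$ for large $n$, building $G$ takes fewer than $K^{m-2}/(2n^4)$ steps.

Suppose that $\mathcal A$ answers on $G$ within $K^{m-2}/(2n^4)$ steps. Then Lemma 4 applies, and $G$ is solvable exactly when $\mathcal A$ answers "no". So the answer is wrong. Finally,
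$$K^{m-2}/(2n^4)\ge K^{\,n-k-(C_1+6)\log n}$$
for large $n$. ∎

### D. Comparison of the bounds

**Theorem 4.** Consider systems with at most $n$ states and at most $k\ge2$ fault types. The worst-case least delay and least size of a valid supervisor are both
$$B(n,k)\,2^{-O(n/\log n)},$$
uniformly in $k$. The same holds for the deterministic time needed to decide solvability given $Y_0$, up to a factor polynomial in the input length.

For fixed $k$, all three costs are $(k+1)^n$ up to polynomial factors. In this case $Y_0$ need not be given if no state is reachable both with and without a fault.

*Proof.* Theorem 1 gives the upper bounds. For fixed $k$, the bounds of Theorems 2 and 3 are $(k+1)^n/n^{O(1)}$.

For general $k$, we have
$$S(n+1,j+1)\le\frac{(j+1)^{n+1}}{(j+1)!}\le e^{j+1}(j+1)^{n-j}.$$
As a function of $x=j+1$, the natural logarithm of the last expression has derivative $(n+1)/x-\ln x$. It therefore increases until $x\ln x=n+1$ and decreases afterward.

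For large $n$, its maximum over $0\le j\le k$ is thus attained at some $j$ with $2\le j\le k$ and $j=O(n/\log n)$. For this $j$,
$$B(n,k)\le(n+1)e^{j+1}(j+1)^{n-j}\le2^{O(n/\log n)}(j+1)^{\,n-j-C\log n}.$$
Apply Theorems 2 and 3 with $j$ fault types. ∎

## VII. Application to Systems with One Actuator

The motivation of [1] is the added power of using both control mechanisms. A single event already displays this power.

**Theorem 5.** Deciding solvability is

1. PSPACE-complete for systems with $\Sigma_c=\emptyset$ and $|\Sigma_{en}|=1$;
2. PSPACE-complete for systems with $\Sigma_{en}=\emptyset$ and $|\Sigma_c|=1$;
3. EXPTIME-complete for systems with $\Sigma_c=\Sigma_{en}=\{a\}$.

In each case hardness holds with two fault types.

*Proof.* For statement 3, compute $Y_0$ in exponential time and apply Theorem 1. For hardness, an alternating polynomial-space machine is a register machine that ignores its register. Apply Lemmas 3 and 2 with $k=2$ and $m=1$.

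In cases 1 and 2 there are only two decisions: the idle decision $\langle\sim,\emptyset\rangle$ and one intervention. Call a decision *admissible* if it is feasible and causes no deadlock before the next observation. The idle decision is always admissible.

Let $\Delta(y)\le\infty$ be the least worst-case number of observable events needed to reach a single label from $y$ by admissible decisions. A strategy for $y$ also works for its subsets, so $\Delta$ is monotone under inclusion. Every estimate produced by the intervention is contained in one produced by idling. Hence it is optimal to intervene whenever this is admissible.

A diagnosable system is therefore unsolvable exactly when this supervisor can reach, after the alarm, a cycle of estimates with more than one label. Such a run can be guessed in polynomial space. This proves membership in PSPACE.

For hardness, take a deterministic polynomial-space machine that halts exactly when it accepts, and fix an input. In the manner of [23], describe its run by partial deterministic automata $H_1,\dots,H_r$. One tracks the machine state and head position, and each of the others tracks one tape cell. Their letters are pairs (position, transition). They can read a common infinite word exactly when the machine does not halt. Add two one-state automata $H_{r+1},H_{r+2}$ that allow every letter.

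The system has states $(q,j)$, where $q$ is a state of some $H_i$ and $0\le j\le r$. It also has two sinks $z_1,z_2$ and an initial state, each with its own observable self-loop. The other observable events act as follows.

- A letter takes $(q,0)$ to $(q',1)$ if it takes $q$ to $q'$ in $H_i$.
- For $j\ge1$, event *tick* takes $(q,j)$ to $(q,(j+1)\bmod(r+1))$.
- Event *exit* is active at $(q,j)$ unless $j=i$, or $j=0$ and $i>r$. It leads to $z_2$ if $i=r+2$ and to $z_1$ otherwise.

Separate faults lead from the initial state to $(q,0)$ for the starting state $q$ of each $H_i$. The fault for $H_{r+2}$ has type 2, and all others have type 1. Put $\Sigma_{en}=\{\textit{exit}\}$ in case 1 and $\Sigma_c=\{\textit{tick}\}$ in case 2.

Both labels persist until *exit* occurs, and at most one more event then reveals the type. In phase $j=0$ the supervisor has no influence. In phase $j\ge1$, it can enforce *exit*, or disable *tick* without deadlock, exactly when $H_j$ has failed to read the letters so far.

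A common infinite word therefore defeats every supervisor. If there is none, the common words have bounded length, and the supervisor obtains *exit* in bounded time. The system is thus solvable exactly when the machine accepts. ∎

## VIII. Conclusions

In this paper, we have determined the worst-case cost of active fault isolation in the model of [1]. After the alarm, it is enough to record how the possible states are grouped by fault type. The number of such groupings gives the delay, the supervisor size and the deterministic running time, within polynomial factors for fixed $k$ and an additional factor $2^{O(n/\log n)}$ in general. One event that is both controllable and forcible suffices for the lower bounds.

Two questions remain open. The first is whether the factor $2^{O(n/\log n)}$ can be made polynomial. The second is the exact running time when $Y_0$ is not given and either $k$ grows with $n$ or normal and faulty runs share states.

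## References

[1] L. Cao, S. Shu, and F. Lin, "Active fault isolation for discrete event systems," arXiv:2301.02784, 2023.

[2] M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen, and D. Teneketzis, "Diagnosability of discrete-event systems," *IEEE Trans. Autom. Control*, vol. 40, no. 9, 1995.

[3] S. Jiang, Z. Huang, V. Chandra, and R. Kumar, "A polynomial algorithm for testing diagnosability of discrete-event systems," *IEEE Trans. Autom. Control*, vol. 46, no. 8, 2001.

[4] T.-S. Yoo and S. Lafortune, "Polynomial-time verification of diagnosability of partially observed discrete-event systems," *IEEE Trans. Autom. Control*, vol. 47, no. 9, 2002.

[5] M. Sampath, S. Lafortune, and D. Teneketzis, "Active diagnosis of discrete-event systems," *IEEE Trans. Autom. Control*, vol. 43, no. 7, 1998.

[6] Y. Tong and K. Cai, "Supervisory control with event forcing under partial observation," arXiv:2607.21040, 2026.

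[7] S. Haar, S. Haddad, T. Melliti, and S. Schwoon, "Optimal constructions for active diagnosis," *J. Comput. Syst. Sci.*, vol. 83, 2017.

[8] R. Alur, C. Courcoubetis, and M. Yannakakis, "Distinguishing tests for nondeterministic and probabilistic machines," in *Proc. STOC*, 1995.

[9] K. El-Fakih, N. Yevtushenko, and N. Kushik, "Adaptive distinguishing test cases of nondeterministic finite state machines: Test case derivation and length estimation," *Formal Aspects of Computing*, vol. 30, 2018.

[10] P. Panteleev, "Preset distinguishing sequences and diameter of transformation semigroups," arXiv:1412.0034, 2014.

[11] J. Balun, T. Masopust, and P. Osička, "Speed me up if you can: Conditional lower bounds on opacity verification," arXiv:2304.09920, 2023.

[12] A. Adachi, S. Iwata, and T. Kasai, "Some combinatorial game problems require $\Omega(n^k)$ time," *J. ACM*, vol. 31, 1984.

[13] OpenAI, "Unconditional time lower bounds for Weisfeiler–Leman equivalence," preprint, github.com/openai/math, 2026.

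[14] J. H. Reif, "The complexity of two-player games of incomplete information," *J. Comput. Syst. Sci.*, vol. 29, 1984.

[15] J. M. Berger, "A note on error detection codes for asymmetric channels," *Information and Control*, vol. 4, 1961.

[16] D. Heath, V. Kolesnikov, and R. Ostrovsky, "Tri-state circuits: A circuit model that captures RAM," in *Proc. CRYPTO*, 2023.

[17] D. Heath, "Parallel RAM from cyclic circuits," arXiv:2309.05133, 2023.

[18] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, "Alternation," *J. ACM*, vol. 28, 1981.

[19] S. A. Cook and R. A. Reckhow, "Time bounded random access machines," *J. Comput. Syst. Sci.*, vol. 7, 1973.

[20] W. F. Dowling and J. H. Gallier, "Linear-time algorithms for testing the satisfiability of propositional Horn formulae," *J. Logic Programming*, vol. 1, 1984.

[21] W. J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *J. Comput. Syst. Sci.*, vol. 4, 1970.

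[22] N. G. de Bruijn, *Asymptotic Methods in Analysis*. North-Holland, 1958.

[23] D. Kozen, "Lower bounds for natural proof systems," in *Proc. FOCS*, 1977.
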